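# The Minimax Regret of Smooth Fairness in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much reward is lost by a bandit algorithm that must be *smooth fair* while it learns. This constraint, due to Liu, Radanovic, Dimitrakakis, Mandal and Parkes, bounds the difference between two arms' selection probabilities by a multiple of the distance between their reward distributions, plus a slack $\epsilon_2$. We find the minimax regret against the best smooth-fair policy, up to logarithmic factors, for every number of arms $k$, horizon $T$ and slack $\epsilon_2\le 1/2$. Regret of order $\sqrt T$ is impossible even for two Bernoulli arms. For $T\ge k^5$, the optimal regret is $\tilde\Theta((kT)^{2/3})$ without slack. As the slack grows, it falls through a range where it is $\tilde\Theta(\epsilon_2^{-2})$ and settles at $\tilde\Theta(k^{1/3}T^{2/3})$. The lower bounds use only Bernoulli arms. The matching algorithms also handle finitely supported rewards under total variation distance, and all bounded rewards under Wasserstein distance.

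## 1 Introduction

An employer fills one position per round from one of $k$ groups, and learns about a group only by hiring from it. Building on Dwork et al. [3], Liu et al. [8] require that groups with close quality distributions have close chances of being chosen, in every round. They achieve this *smooth fairness* by first sampling each arm about $\epsilon_2^{-2}\log(1/\delta)$ times, where $\epsilon_2$ is an additive slack and $\delta$ a failure probability. Their algorithm then aims at calibration. They leave open how much reward a smooth-fair algorithm can collect, and how this trades off against the strictness of the constraint.

We answer this question, taking as benchmark the best smooth-fair policy for the true distributions. The difficulty is that the constraint is itself unknown. To favor a good arm, the decision maker must certify that it is far from the bad arms, and this requires playing the bad arms. Moreover, small uncertainties accumulate along a sequence of arms in which each resembles the next.

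### 1.1 Our Results

Fix the multiplicative constant $\epsilon_1\geq 2$ in the fairness constraint; the guarantee in [8] has $\epsilon_1=2$. Let $\kappa=\min\{k,\epsilon_2^{-1/2}\}$, with $1/0=\infty$. Up to logarithmic factors, the minimax regret is

$$
\Phi=\min\Big\{T,\ \ k^{1/3}T^{2/3}+\min\big\{\epsilon_2^{-2},\ (\kappa T)^{2/3}+\sqrt{\kappa^3T}\big\}\Big\}. \tag{1}
$$

For $T\ge k^5$ there are three regimes.

| Slack | Minimax regret |
|---|---|
| $0\le\epsilon_2\le (kT)^{-1/3}$ | $\tilde\Theta((kT)^{2/3})$ |
| $(kT)^{-1/3}\le\epsilon_2\le k^{-1/6}T^{-1/3}$ | $\tilde\Theta(\epsilon_2^{-2})$ |
| $k^{-1/6}T^{-1/3}\le\epsilon_2\le 1/2$ | $\tilde\Theta(k^{1/3}T^{2/3})$ |

These rates show how far the smooth fairness guarantee of [8] can be strengthened.

1. It can be combined with sublinear reward regret, even when the slack is zero.
2. That regret is at least of order $T^{2/3}$, even when the slack is $1/2$.
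3. A cost of order $\epsilon_2^{-2}$ is unavoidable in the middle regime, but it need only be paid once, rather than once per arm.

The $\tilde O((kT)^{2/3})$ bound in [8] concerns deviation from calibration. That is a different quantity, and our lower bounds do not apply to it.

### 1.2 Related work

Joseph et al. [7] study meritocratic fairness, under which always playing the best arm is fair. They obtain regret $\tilde O(\sqrt{k^3T})$ by chaining confidence intervals. They also prove constant per-round regret for $\Omega(k^3)$ rounds, even if fairness only requires identical arms to be treated identically. The term $\sqrt{\kappa^3T}$ in (1) is their phenomenon, and Lemma 5 adapts their lower bound. The $T^{2/3}$ terms do not arise in their model.

Gillen et al. [5] also compete with the best Lipschitz-fair policy under an unknown metric. They obtain $\tilde O(\sqrt T)$ regret, using an oracle that reports violations and allowing some violations to occur. Gupta and Kamble [6] and Xue et al. [11] impose Lipschitz constraints with respect to a known metric on contexts. In our setting the metric must be learned from the rewards, with no violation on the way. We know of no earlier bounds on regret against the best smooth-fair policy.

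Bandits with an unknown safety constraint are also related. Amani et al. [1] give an $\tilde O(T^{2/3})$ upper bound. Pacchiano et al. [10] give $\sqrt T$ upper bounds and a lower bound in terms of the inverse squared safety margin. From this literature we borrow the idea of maximizing an inflated reward estimate over a pessimistic feasible set. Its analyses do not carry over, because here an uncertain arm restricts even those policies that never play it.

That costly information leads to $T^{2/3}$ regret is familiar from partial monitoring [2]. The form of Lemma 8 is inspired by the decision-estimation coefficient [4], and our envelopes are versions of McShane's [9].

## 2 The Setting

Arm $i\in\{1,\dots,k\}$ has an unknown reward distribution $r_i$ on $[0,1]$, with mean $\mu_i$. In round $t\le T$ the algorithm picks a probability vector $\pi_t$, plays $a_t\sim\pi_t$, and sees an independent draw from $r_{a_t}$. We allow either of two choices for the divergence $D$:

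- total variation distance, with each $r_i$ supported on at most $m$ points, where $m\ge2$;
- Wasserstein-1 distance, with arbitrary $r_i$, in which case we set $m=1$.

In both cases $D$ is a metric bounded by 1, it dominates the difference of means, and it equals $|p-q|$ for Bernoulli distributions with parameters $p$ and $q$.

### 2.1 Smooth Fairness

Write $L=\epsilon_1$, $\epsilon=\epsilon_2$ and $d_{ij}=L\,D(r_i\|r_j)$. Let $\Pi$ be the set of probability vectors $\pi$ with

$$|\pi(i)-\pi(j)|\le d_{ij}+\epsilon\qquad\text{for all }i,j.$$

**Definition (Smooth fairness [8]).** An algorithm is $(L,\epsilon,\delta)$-fair if, on every instance, $\mathbb P(\pi_t\in\Pi\text{ for all }t\le T)\ge1-\delta$.

### 2.2 Regret

**Definition (Regret).** Let $V=\max_{\pi\in\Pi}\mu\cdot\pi$. The regret of an algorithm is

$$R_T=\mathbb E\sum_{t=1}^T(V-\mu\cdot\pi_t)_+.$$

The minimax regret $R_T^*$ is the infimum of worst-case regret over $(L,\epsilon,\delta)$-fair algorithms, which may know $k,T,L,\epsilon,\delta$ and $m$.

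The positive part denies credit for reward gained by violating fairness. Removing it changes $R_T$ by at most $\delta T$.

**Example.** Take two Bernoulli arms with means $3/4$ and $1/4$, and let $L=2$ and $\epsilon=0$. Always playing arm 1 is fair, so $V=3/4$. The calibrated policy of [8] plays arm 1 with probability $3/4$ and loses $1/8$ per round, so a different algorithm is needed. However, a learner with $n$ samples of arm 2 cannot rule out that its mean is larger by about $n^{-1/2}$. It must therefore keep playing arm 2 with probability about $n^{-1/2}$. This suggests $n\approx Tn^{-1/2}$, or $n\approx T^{2/3}$.

Throughout, $c>0$ is a constant that depends only on $L$ and may change from line to line. The notation $\tilde O$ hides factors depending on $L$ and $m$, and powers of $\log(kT/\delta)$. Maxima, positive parts and inequalities between vectors are coordinatewise.

**Theorem 1.** *Fix $L\ge2$ and $m$. For all $k\ge2$, $T\ge1$, $\epsilon\in[0,1/2]$ and $\delta\in(0,1/100]$,*

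$$c\,\Phi/\sqrt{\log k}\ \le\ R_T^*\ \le\ \tilde O(\Phi).$$

*The lower bound uses only Bernoulli instances. It holds without the factor $\sqrt{\log k}$ when $T\ge\kappa^5$.*

For total variation, some restriction on the support is necessary.

**Proposition 2.** *For total variation with unrestricted distributions, $R_T^*\ge cT$ already when $k=2$.*

*Proof.* Let $u_2$ be uniform on $[0,1]$ and let $u_1$ have density $1+(2x-1)/L$. Their means differ by $1/(6L)$, and $d_{12}=1/4$. On this instance, a fair algorithm has $\pi_t(2)\ge1/8$ in every round with probability at least $1-\delta$.

Now let $r_i$ be uniform on $M$ independent draws from $u_i$. The two supports are almost surely disjoint, so always playing arm 1 is fair for $(r_1,r_2)$. Averaged over the draws, the history can be coupled with the history under $(u_1,u_2)$ unless an atom repeats, which has probability at most $T^2/M$. As $M\to\infty$, the gap in means tends to $1/(6L)$ in probability. The average regret is thus at least $(1-\delta-o(1))T/(48L)$. ∎

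Section 3 proves the lower bound of Theorem 1. Sections 4 and 5 give two algorithms that together match it.

## 3 Lower bounds

We describe a Bernoulli arm by a *position* $z_i\in[0,1]$, its mean being $1/4+z_i/L\in[1/4,3/4]$. Then $d_{ij}=|z_i-z_j|$. Fix a fair algorithm and put

$$\rho_t=\Big(\max_{\pi\in\Pi}z\cdot\pi-z\cdot\pi_t\Big)_+,\qquad \rho=\mathbb E\sum_t\rho_t=LR_T,\qquad h=\log(1/\delta).$$

Let $N_j$ be the number of pulls of arm $j$. Suppose that a second instance is obtained by moving arm $j$ a distance $\eta$, and that an event $B$ implies a fairness violation in the second instance. Then, in the first instance,

$$\mathbb P(B)\le\frac1{20}+\frac{4\eta^2\,\mathbb E N_j}{h}. \tag{2}$$

Indeed, each pull of $j$ contributes at most $\frac{16}{3}(\eta/L)^2\le2\eta^2$ to the KL divergence between the two histories. The variational formula for KL, applied to $\frac h2\mathbf 1_B$, gives $\frac h2\mathbb P(B)\le2\eta^2\mathbb EN_j+\log(1+\sqrt\delta)$. Finally, $2\sqrt\delta/h\le1/20$.

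### 3.1 Many weak arms

**Lemma 3.** *Some instance has $\rho\ge c\min\{T,(kh)^{1/3}T^{2/3}\}$.*

*Proof.* Put arm 1 at $1-\epsilon$ and all other arms at 0. Always playing arm 1 is fair, so $\rho\ge N/2$, where $N=\sum_{j>1}\mathbb EN_j$.

Let $\eta=\frac12\min\{1,(kh/T)^{1/3}\}$, and let $B$ be the event that $\pi_t(1)>1-\eta/2$ for some $t$. If any arm $j>1$ is moved to $\eta$, fairness requires $\pi_t(1)-\pi_t(j)\le1-\eta$, which $B$ violates.

If $N\le T\eta/4$, Markov's inequality gives $\mathbb P(B)\ge1/2$. Applying (2) to the arm $j>1$ with smallest $\mathbb EN_j$ then gives $N\ge(k-1)h/(9\eta^2)$. Since $\eta^3\le kh/T$, we have $N\ge cT\eta$ in either case. ∎

### 3.2 A staircase beneath a strong arm

Our main construction has one strong arm and a staircase of weak arms. The benchmark gives the weak arms increasing probabilities, with no mass to spare. A learner that cannot separate adjacent steps must keep these probabilities nearly equal. It then cannot give the top step enough probability, and this caps the probability of the strong arm. The loss per round is proportional to the height of the whole staircase.

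**Lemma 4.** *Let $5\le\ell\le k-1$ and $\eta>0$ satisfy $16\epsilon\le\eta\le1/(64\ell^2)$. Some instance has $\rho\ge c\min\{T\ell\eta,\ h/\eta^2\}$.*

*Proof.* Set $z_j=j\eta$ for $j\le\ell$, and let $s=\ell(\ell+1)\eta/2\le1/64$. Put arm $k$ at $z_k=1-s$ and any remaining arms at 0. The vector $z$ itself belongs to $\Pi$, so $\max_{\pi\in\Pi}z\cdot\pi\ge z_k^2$.

Let $g_t=z_k-\pi_t(k)$ and $\beta=\ell\eta/16$. Since $z\cdot\pi_t\le(z_k-g_t)z_k+(s+g_t)\ell\eta$,

$$g_t\ge\beta\quad\Longrightarrow\quad\rho_t\ge g_t(z_k-\ell\eta)-s\ell\eta\ge\frac{g_t}2-\frac\beta4\ge\frac{g_t}4. \tag{3}$$

Call link $j\in\{1,\dots,\ell-1\}$ *broken* if $\pi_t(j+1)-\pi_t(j)>\epsilon$ in some round. We claim that if $\pi_t\in\Pi$ and at most $\ell/4$ links are broken, then $g_t\ge\beta$.

Suppose instead that $g_t<\beta$. Fairness between arms $k$ and $\ell$ gives $\pi_t(\ell)>\ell\eta-\beta-\epsilon$. Going down the staircase, the probability drops by at most $\epsilon$ at an unbroken link and by at most $\eta+\epsilon$ at a broken one. Hence every $j\le\ell$ has

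$$\pi_t(j)>\ell\eta-\beta-\ell\epsilon-\ell\eta/4\ge\tfrac58\ell\eta.$$

Summing gives $\frac58\ell^2\eta<s+\beta=(\frac\ell2+\frac9{16})\ell\eta$, which is false for $\ell\ge5$. This proves the claim.

Now let $T\le T_1:=h/(160\ell\eta^3)$, and suppose that $\rho\le T\ell\eta/128$. By (3), $1-\pi_t(k)=s+g_t\le s+\beta+4\rho_t$ in every round. Therefore

$$\sum_{j\le\ell}\mathbb EN_j\le T(s+\beta)+4\rho\le2T\ell^2\eta.$$

Moving arm $j$ up by $\eta$ makes it identical to arm $j+1$, and breaking link $j$ is then a violation. By (2), the expected number of broken links is at most $\ell/20+8T\ell^2\eta^3/h\le\ell/10$.

Thus, with probability at least $3/5-\delta>1/2$, at most $\ell/4$ links are broken and all rounds are fair. On this event, the claim and (3) give $\rho_t\ge\ell\eta/64$ for all $t$. This contradicts $\rho\le T\ell\eta/128$.

If $T>T_1$, apply the result to the first $\lfloor T_1\rfloor$ rounds, noting that $T_1\ge1$. ∎

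### 3.3 Short horizons

For short horizons we adapt the random instance of Joseph et al. [7] to our benchmark and to positive slack.

**Lemma 5.** *Let $\ell\le k$ be a positive multiple of 8 with $\ell^2\epsilon\le1$. Put*

$$n=\lceil8T/\ell\rceil+\ell,\qquad\eta_0=\min\Big\{\frac1{2\ell},\ \frac1{12\sqrt{n\log\ell}}\Big\}.$$

*If $\eta_0\ge128/\ell^2$, some instance has $\rho\ge T\ell\eta_0/32$.*

*Proof.* The hypothesis forces $\ell\ge256$. Draw independent uniform bits $\xi_j$, set $z_j=(j+\xi_j)\eta_0$ for $j\le\ell$, and put the other arms at 0. Let $\tau$ be the first round in which $|\pi_t(j+1)-\pi_t(j)|>\epsilon$ for some $j<\ell$, with $\tau=T+1$ if there is none.

Before round $\tau$, each arm $j\le\ell$ has probability at most $1/\ell+\ell\epsilon\le2/\ell$. By a Chernoff bound, the probability that one of them is pulled more than $n$ times before $\tau$ is at most $\ell e^{2(e-1)T/\ell-n}\le\ell e^{-\ell}\le1/20$.

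Along the successive rewards of arm $j$, the log-likelihood ratio for $\xi_j$ is a random walk. Its steps are at most $2\eta_0$ and its drift is at most $2\eta_0^2$ in absolute value. By Hoeffding's maximal inequality, it stays within $1/3$ of its mean for $n$ steps, except with probability $2e^{-1/(72n\eta_0^2)}\le2/\ell^2$. Since $2n\eta_0^2\le1/3$, all $\ell$ walks stay in $[-\log2,\log2]$ for $n$ steps, except with probability at most $1/20$.

Let $G$ be the event that $\tau\le T$ and that, when $\pi_\tau$ is chosen, each bit has posterior mean in $[1/3,2/3]$. We have shown that $\mathbb P(G)\ge\mathbb P(\tau\le T)-1/10$. The history up to the choice of $\pi_\tau$ determines $G$ and a pair $j,j+1$ that triggers $\tau$. Given this history the bits are independent, because the likelihood factorizes over arms. On $G$, the two arms are therefore identical with conditional probability at least $1/9$, in which case fairness fails. Hence $\mathbb P(G)\le9\delta$, and $\mathbb P(\tau>T)\ge1/2$.

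If $\tau>T$, the bound $\pi_t(j)\le2/\ell$ gives $z\cdot\pi_t\le(\frac34\ell+\frac32)\eta_0$ for all $t$. On the other hand, $\sum_j(z_j-\frac78\ell\eta_0)_+\ge\ell^2\eta_0/128\ge1$. So $(z-\lambda)_+$ is a probability vector for some $\lambda\ge\frac78\ell\eta_0$. It lies in $\Pi$ and has value at least $\lambda$. Thus $\rho_t\ge\ell\eta_0/16$ in every round when $\tau>T$. Averaging over $\xi$ completes the proof. ∎

*Proof of the lower bound in Theorem 1.* Lemma 3 supplies the term $k^{1/3}T^{2/3}$, and suffices by itself if $\kappa<256$. Otherwise let $\ell$ be the largest multiple of 8 not exceeding $\kappa/32$. Then $\ell\ge\kappa/64$ and $16\epsilon\le1/(64\ell^2)$.

Suppose $T\ge\ell^5$. Apply Lemma 4 with the point $\eta\in[16\epsilon,1/(64\ell^2)]$ nearest to $(\ell T)^{-1/3}$. This gives

$$\rho\ge c\min\{\epsilon^{-2},\ (\ell T)^{2/3},\ T/\ell\},$$

which suffices because $T/\ell\ge(\ell T)^{2/3}\ge\sqrt{\ell^3T}$.

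Suppose $T<\ell^5$, so that $(\ell T)^{2/3}\le\sqrt{\ell^3T}$. Since $T\ell\eta_0\ge c\min\{T,\sqrt{\ell^3T/\log\ell}\}$, it suffices to find an instance with $\rho\ge cT\ell\eta_0$. Lemma 5 provides one if $\eta_0\ge128/\ell^2$. Otherwise Lemma 4 with $\eta=1/(64\ell^2)$ gives $\rho\ge cT/\ell\ge cT\ell\eta_0/128$. ∎

## 4 Exact smooth fairness

This section gives an algorithm that needs no slack.

### 4.1 Confidence bounds

Let $n_i(t)$ be the number of pulls of arm $i$ before round $t$. Let $\hat r_i$ be its empirical distribution (arbitrary if $n_i(t)=0$), with mean $\hat\mu_i$. Set $\delta'=\frac12\min\{\delta,1/T\}$ and $\Lambda=4L^2\log(2^mkT/\delta')$. Define

$$w_i=\sqrt{\frac{\Lambda}{\max\{1,n_i(t)\}}},\qquad\hat d_{ij}=L\,D(\hat r_i\|\hat r_j),\qquad\underline d_{ij}=\Big(\hat d_{ij}-\frac{w_i+w_j}2\Big)_+.$$

We show the dependence on $t$ only when needed.

With $n$ samples, $\mathbb P(D(\hat r_i\|r_i)>x)\le2^me^{-2nx^2}$. For total variation this is Hoeffding's inequality with a union bound over subsets of the support. For Wasserstein distance it follows from the Dvoretzky–Kiefer–Wolfowitz inequality. So, except with probability $\delta'$, we have $L\,D(\hat r_i\|r_i)\le w_i/2$ for all arms and rounds, and hence

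$$|\hat\mu_i-\mu_i|\le w_i/2,\qquad|\hat d_{ij}-d_{ij}|\le\frac{w_i+w_j}2,\qquad(d_{ij}-w_i-w_j)_+\le\underline d_{ij}\le d_{ij}. \tag{4}$$

Also, $\exp(\frac12\sum_{s<t}\pi_s(i)-n_i(t))$ is a supermartingale, since $1-p+p/e\le e^{-p/2}$. By Ville's inequality, $n_i(t)\ge\frac12\sum_{s<t}\pi_s(i)-\Lambda$ for all $i$ and $t$, except with probability $\delta'$. Consequently, for all $0<v\le1$,

$$\sum_{s<t}\pi_s(i)\ge4\Lambda/v^2\quad\Longrightarrow\quad w_i(t)\le v. \tag{5}$$

Let $\mathcal G$ be the event that (4) and (5) always hold. Its complement has probability at most $\delta$ and contributes at most 1 to the regret.

### 4.2 An inverse-count bonus

> **Algorithm 1.** Set $\gamma=\min\{1/k,(k^2/T)^{1/3}\}$ and $A=\sqrt{T/\gamma}$. In each round, play a probability vector $\pi_t$ that maximizes
> $$\sum_i\pi(i)\big(\hat\mu_i+w_i/2+Aw_i^2\big)$$
> subject to $|\pi(i)-\pi(j)|\le\underline d_{ij}$ for all $i,j$.

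**Theorem 6.** *Algorithm 1 is $(L,0,\delta)$-fair. Against the benchmark with any slack $\epsilon\geq0$, it has*

$$R_T\le\epsilon T+\tilde O\big((kT)^{2/3}+\sqrt{k^3T}\big).$$

We show that the bonus $Aw_i^2$ pays for the reward lost by tightening the constraints, whatever the radii $w_i$ are. Call a vector $x\ge0$ *Lipschitz* if $|x_i-x_j|\le d_{ij}$ for all $i,j$. Call it *safe* if $|x_i-x_j|\le(d_{ij}-w_i-w_j)_+$ for all $i,j$. Safe vectors are closed under maxima and under applying a nonnegative 1-Lipschitz function to each coordinate.

For Lipschitz $x$, let $U=\bigcup_j[x_j-w_j,x_j+w_j]$, and let $x_i^\flat$ be the length of $[0,x_i]\setminus U$. This operation collapses chains of overlapping intervals, in the spirit of [7].

**Lemma 7.** *The vector $x^\flat$ is safe, $x^\flat\le x$, and*

$$\text{(a)}\quad x_i-x_i^\flat\le\max_jw_j+2\sum_{j:\,x_j>0}w_j,\qquad\text{(b)}\quad x_i-x_i^\flat\le2\sum_{j:\,x_j^\flat\le x_i^\flat}w_j.$$

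*Proof.* If $x_j\le x_i$, then $[x_j,x_i]\setminus U\subseteq(x_j+w_j,x_i-w_i)$. This proves safety. The difference $x_i-x_i^\flat$ is the length of $U\cap[0,x_i]$. Intervals centered at 0 together contribute at most $\max_jw_j$, which gives (a). If the interval of $j$ meets $[0,x_i]$, then either $x_j\le x_i$ or $[x_i,x_j]\subseteq U$. In both cases $x_j^\flat\le x_i^\flat$, which gives (b). ∎

**Lemma 8.** *For any radii $w\ge0$, any $A>0$ and any $0<\gamma\le1/k$, there is a safe probability vector $\pi$ with*

$$\sum_i\pi(i)(\mu_i+Aw_i^2)\ \ge\ V':=V-\epsilon-\gamma-\frac{43k}{A\gamma}.$$

*Proof.* The safe vectors form a polyhedron that contains the uniform distribution. By linear programming duality for the constraint $\|\pi\|_1=1$, it suffices to find, for each real $\lambda$, a safe vector $z$ with

$$\lambda(1-\|z\|_1)+\sum_iz_i(\mu_i+Aw_i^2)\ge V'. \tag{6}$$

For $\lambda\ge1$, take $z=0$. For the other values, let $p^\lambda=((\mu-\lambda)_+)^\flat$. Its mass $\|p^\lambda\|_1$ is continuous in $\lambda$, vanishes for $\lambda\ge1$, and tends to infinity as $\lambda\to-\infty$. Let $\lambda_0$ be the largest $\lambda$ at which the mass is 1.

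For each $\lambda\in[\lambda_0,1]$ we construct a safe $z\ge p^\lambda$ satisfying (6). The vector constructed for $\lambda_0$ has mass at least 1, so it also satisfies (6) for every $\lambda<\lambda_0$.

Fix $\lambda\in[\lambda_0,1]$. Write $p=p^\lambda$, $\Delta=(\lambda-\mu)_+$ and $g=p-\Delta$. Then $\Delta\le1$, $g\le\mu-\lambda$ and $\|p\|_1\le1$. In particular,

$$u\cdot g\le\|u\|_\infty\qquad\text{for every }u\ge0. \tag{7}$$

*Step 1: make the benchmark safe.* Let $\pi^*\in\Pi$ attain $V$, and put $x_i^0=\min_j(\pi^*(j)+d_{ij})$. This vector is Lipschitz and $0\le\pi^*-x^0\le\epsilon$. By (7), $x^0\cdot g\ge\pi^*\cdot g-\epsilon$.

Let $s_0$ be the least $s\ge0$ with $\sum_{i:\,x_i^0>s}\Delta_i\le1$, and let $x=(x^0-s_0)_+$. This truncation loses nothing, since

$$(x^0-x)\cdot g=\int_0^{s_0}\sum_{i:\,x_i^0>s}(p_i-\Delta_i)\,ds\le0.$$

Let $S$ consist of the arms with $x_i>0$, the arms with $\Delta_i=0$, and one arm of largest radius. Then

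$$\sum_{i\in S}\Delta_i\le2. \tag{8}$$

Put $W=3\sum_{i\in S}w_i$. Lemma 7(a) gives $x-x^\flat\le W$ and $(\mu-\lambda)-g\le W$. Using (7) again,

$$x^\flat\cdot g\ge\pi^*\cdot g-\epsilon-W\ge V-\lambda-\epsilon-2W. \tag{9}$$

*Step 2: add exploration.* Define

$$f_i=\frac{\gamma}{1+k\Delta_i^\flat},\qquad z=\max\{x^\flat,p,f\},\qquad Q=\sum_if_iw_i^2.$$

Since $k\gamma\le1$, the vector $f$ is safe, and so is $z$. Where $\Delta_i=0$ we have $g_i\ge0$ and $z_i\ge x_i^\flat$. Where $\Delta_i>0$ we have $p_i=0$ and $z_i\le x_i^\flat+f_i$. Thus

$$z\cdot(\mu-\lambda)\ge z\cdot g\ge x^\flat\cdot g-f\cdot\Delta. \tag{10}$$

*Step 3: bound the losses in terms of $Q$.* By (8), $\sum_{i\in S}1/f_i\le3k/\gamma$. Cauchy–Schwarz then gives $W\le3\sqrt{3kQ/\gamma}$.

Next, $f\cdot\Delta^\flat\le\gamma$. Since $\Delta_j^\flat\le\Delta_i^\flat$ implies $f_i\le f_j$, Lemma 7(b) gives

$$f\cdot(\Delta-\Delta^\flat)\le2k\sum_jf_jw_j\le2k\sqrt{k\gamma Q}\le2\sqrt{kQ/\gamma}.$$

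Therefore

$$2W+f\cdot\Delta\le\gamma+13\sqrt{kQ/\gamma}\le\gamma+AQ+\frac{43k}{A\gamma}.$$

Together with (9), (10) and $\sum_iz_iw_i^2\ge Q$, this proves (6). ∎

*Proof of Theorem 6.* Fairness follows from (4). On $\mathcal G$, every safe probability vector is feasible for the algorithm. Lemma 8 and (4) give

$$(V-\mu\cdot\pi_t)_+\le\epsilon+\gamma+\frac{43k}{A\gamma}+\sum_i\pi_t(i)(w_i+Aw_i^2).$$

On every history, $\sum_tw_{a_t}(t)^2\le k\Lambda(2+\log T)$. Hence $\sum_tw_{a_t}(t)=\tilde O(\sqrt{kT})$ by Cauchy–Schwarz. Summing and taking expectations yields $R_T\le\epsilon T+\gamma T+\tilde O(k\sqrt{T/\gamma})$. Substituting $\gamma$ completes the proof. ∎

## 5 Smooth fairness with slack

When $\epsilon>0$, even indistinguishable arms may receive slightly different probabilities. A learner can use this to sample higher steps of a staircase more often, which in turn lets it certify larger differences. Our second algorithm uses this effect to approach a fixed target from below.

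Let $c_t(i,j)=\epsilon+\max_{s\le t}\underline d_{ij}(s)$. The *envelope* of a vector $x\ge0$ is

$$E_t[x]_i=\min\Big\{x_{i_0}+\sum_{l=1}^Hc_t(i_{l-1},i_l)\Big\},$$

where the minimum is over all paths $i_0,\dots,i_H=i$ with $H\ge0$. It satisfies $\min_jx_j\le E_t[x]\le x$ and $|E_t[x]_i-E_t[x]_j|\le c_t(i,j)$. It is continuous in $x$, and nondecreasing in both $x$ and $t$.

> **Algorithm 2.** Set $\omega=(k/T)^{1/3}$ and $T_0=\lceil4k\Lambda/\omega^2\rceil$.
>
> *Exploration.* Play uniformly for $\min\{T_0,T\}$ rounds, and store the resulting estimates $\hat\mu,\hat d$ as $\bar\mu,\bar d$. Let $x^*$ maximize $\bar\mu\cdot x$ over probability vectors with $|x_i-x_j|\le\bar d_{ij}+\epsilon+\omega$ for all $i,j$.
>
> *Each round $t>T_0$.*
> - Let $y_t=E_t[x^*]$.
> - Let $\lambda_t$ be the largest $\lambda$ for which $E_t[(\bar\mu-\lambda)_+]$ has mass 1, and call this vector $q_t$.
> - Play $\pi_t=(1-\alpha_t)y_t+\alpha_t\max\{y_t,q_t\}$, with $\alpha_t\in[0,1]$ chosen to give mass 1.

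The mass of $E_t[(\bar\mu-\lambda)_+]$ is continuous in $\lambda$, is zero for $\lambda\geq1$, and is at least 1 at $\lambda=-1$. So $\lambda_t$ exists. It is nondecreasing in $t$ because envelopes are. The weight $\alpha_t$ exists because $\|y_t\|_1\le1=\|q_t\|_1$.

**Theorem 9.** *Let $T\ge k$ and $1/T\le\epsilon\le1/2$. Algorithm 2 is $(L,\epsilon,\delta)$-fair, and*

$$R_T\le\tilde O\big(k^{1/3}T^{2/3}+\min\{\epsilon^{-2},\ \epsilon^{-3/4}\sqrt T\}\big).$$

We argue deterministically on $\mathcal G$, and assume $T_0<T$, since otherwise the theorem is immediate. By (5), all radii are at most $\omega\le1$ after round $T_0$. Call $x\ge0$ a *target* if $|x_i-x_j|\le d_{ij}+\epsilon+2\omega$ for all $i,j$. By (4), $x^*$ and every $(\bar\mu-\lambda)_+$ are targets.

**Lemma 10.** *Let $x$ be a target, $t>T_0$ and $y=E_t[x]$. Let $b\ge0$ and $v\ge\epsilon/2$, and suppose that $w_j(t)\le v$ whenever $x_j\ge b$. Then, for every $i$:*

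*(a) $y_i\ge\frac{\epsilon}{2v}(x_i-b-4\omega)$;*

*(b) if $\|y\|_1\le1$, then $x_i-y_i\le b+4\omega+(2v-\epsilon)\sqrt{2/\epsilon}$.*

*Proof.* Take a minimizing path $i_0,\dots,i_H=i$. Its arms are distinct and all its prefixes are minimizing. Hence $y_{i_0}=x_{i_0}$ and $y_{i_l}\ge l\epsilon$.

Let $j$ be the last arm on the path with $x_j<b$, or $j=i_0$ if there is none. In either case $x_j-y_j\le b$. Let $n$ be the number of arms strictly between $j$ and $i$ on the path. If $j\ne i$, then (4) and the triangle inequality give

$$y_i-y_j\ge(n+1)\epsilon+d_{ij}-2\omega-2nv.$$

Here each endpoint contributes one radius of at most $\omega$, and each interior arm contributes twice a radius of at most $v$. Since $x$ is a target,

$$x_i-y_i\le b+4\omega+n(2v-\epsilon).$$

This also holds when $j=i$, with $n=0$. Part (a) follows from $n\le y_i/\epsilon$. Part (b) follows from $n\le H$ and $\epsilon H^2/2\le\|y\|_1$. ∎

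Put $J=\lceil\log_2(2/\epsilon)\rceil=O(\log T)$.

**Lemma 11.** *Let $t>T_0$ and let $x$ be a target with $\|E_t[x]\|_1\le1$. Suppose that $\pi_s\ge\beta_sE_s[x]$ for $T_0<s<t$, with weights $\beta_s\in[0,1]$ of total $\tau\ge2J$. Then*

$$\|x-E_t[x]\|_\infty\le\tilde O\Big(\omega+\min\Big\{\frac1{\epsilon^2\tau},\ \frac1{\epsilon^{3/4}\sqrt\tau}\Big\}\Big).$$

*Proof.* Split these rounds into $J$ consecutive blocks, each of weight at least $\tau/(2J)$. This can be done greedily, since $\tau/(2J)+1\le\tau/J$. Fix $v\ge\epsilon/2$, and for $0\le u\le J$ define

$$\sigma=\frac{32J\Lambda}{\tau\epsilon v},\qquad v_u=2^{J-u}v,\qquad b_u=u(\sigma+4\omega).$$

We claim that after $u$ blocks, every arm with $x_i\ge b_u$ has radius at most $v_u$. This holds for $u=0$, because $v_0\ge1$.

Assume the claim for $u$, and let $x_i\ge b_{u+1}$. Radii never increase, so Lemma 10(a) gives $E_s[x]_i\ge\epsilon\sigma/(2v_u)$ throughout block $u+1$. The sum of $\pi_s(i)$ over that block is therefore at least

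$$\frac{\tau}{2J}\cdot\frac{\epsilon\sigma}{2v_u}=\frac{4\Lambda}{v\,v_{u+1}}\ge\frac{4\Lambda}{v_{u+1}^2}.$$

The claim for $u+1$ follows from (5) if $v_{u+1}\le1$, and is trivial otherwise.

Lemma 10(b), with $b=b_J$, now gives

$$\|x-E_t[x]\|_\infty\le4(J+1)\omega+\frac{32J^2\Lambda}{\tau\epsilon v}+(2v-\epsilon)\sqrt{2/\epsilon}.$$

The two bounds follow from the choices $v=\epsilon/2$ and $v=\epsilon/2+\epsilon^{-1/4}\tau^{-1/2}$. ∎

*Proof of Theorem 9.* Uniform play is fair. The constraints $|x_i-x_j|\le c_t(i,j)$ are preserved by maxima and convex combinations, and $c_t(i,j)\le d_{ij}+\epsilon$ on $\mathcal G$. So the algorithm is fair.

Exploration costs at most $T_0=\tilde O(k^{1/3}T^{2/3})$. Every member of $\Pi$ is feasible in the program defining $x^*$. Hence, for $t>T_0$,

$$V-\mu\cdot\pi_t\le\omega+\bar\mu\cdot(x^*-\pi_t).$$

Define the tracking errors

$$e_t=\|x^*-y_t\|_\infty\le1,\qquad e_t'=\|(\bar\mu-\lambda_t)_+-q_t\|_\infty.$$

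Let $\lambda^\circ\le1$ solve $\|(\bar\mu-\lambda^\circ)_+\|_1=1$, and put $g=\bar\mu-\lambda^\circ$. Since $q_t\ge(\bar\mu-\lambda_t-e_t')_+$ and $q_t$ has mass 1, we have $\lambda^\circ\le\lambda_t+e_t'$. Thus $g_i\ge-\min\{1,e_t'\}$ wherever $q_t(i)>0$. The vectors $x^*$ and $\pi_t$ have equal mass and $\|g_+\|_1=1$, so

$$\bar\mu\cdot(x^*-\pi_t)=g\cdot(x^*-y_t)-\alpha_t\,g\cdot(q_t-y_t)_+\le e_t+\alpha_t\min\{1,e_t'\}. \tag{11}$$

Lemma 11 bounds both errors. For $e_t$, use $x=x^*$ and $\beta_s=1$, since $\pi_s\ge y_s$. For $e_t'$, use $x=(\bar\mu-\lambda_t)_+$ and $\beta_s=\alpha_s$. This is allowed because $\lambda_s\le\lambda_t$ for $s<t$, and so $\pi_s\ge\alpha_sq_s\ge\alpha_sE_s[x]$.

In either case write $\tau_t=\sum_{T_0<s<t}\beta_s$. Rounds with $\tau_t<2J$ contribute at most $2J+1$ in total to the corresponding term of (11). In the remaining rounds $\tau_{t+1}\le2\tau_t$, so comparison with an integral gives

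$$\sum_t\frac{\beta_t}{\tau_t}=O(\log T),\qquad\sum_t\frac{\beta_t}{\sqrt{\tau_t}}=O(\sqrt T).$$

The sum of (11) over all rounds is therefore $\tilde O(\omega T+\min\{\epsilon^{-2},\epsilon^{-3/4}\sqrt T\})$. Finally, $\omega T=k^{1/3}T^{2/3}$. ∎

*Proof of the upper bound in Theorem 1.* Uniform play has regret at most $T$. In particular, it meets the bound of Theorem 9 in the excluded cases $T<k$ and $\epsilon<1/T$.

That bound suffices if $\kappa=\epsilon^{-1/2}$, because then $\epsilon^{-3/4}\sqrt T=\sqrt{\kappa^3T}$. It also suffices if the inner minimum in (1) equals $\epsilon^{-2}$. In the remaining case, $\kappa=k$ and $\epsilon^{-2}\ge T^{2/3}$. Then $\epsilon T\le T^{2/3}$, and Theorem 6 gives the result. ∎

## 6 Conclusion

We have characterized the reward regret of smooth-fair learning in $k$, $T$ and $\epsilon_2$, up to logarithmic factors. Meritocratic fairness leaves the $\sqrt T$ dependence of bandit regret intact, whereas smooth fairness raises it to $T^{2/3}$. Over long horizons, removing the slack costs a further factor of $k^{1/3}$.

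We have not determined the exact logarithmic factors, the optimal dependence on $\epsilon_1$ and $m$, or the rates for $\epsilon_1<2$. The KL divergence would need other arguments, since our upper bounds use the triangle inequality. Dueling and contextual versions of the problem also remain to be studied.
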